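# Causal Bandit without Experiments: Sharp Thresholds for Acting on Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal bandit algorithms for unknown graphs use observational data to save experiments. We ask what can be guaranteed if no experiment is ever observed. Consider a Gaussian directed acyclic graph (DAG) with a reward, $K$ standardized variables and arms $do(X_i=\pm1)$. Let $\kappa$ be the condition number of the correlation matrix of the $K$ variables. When the reward has no children, a random choice of arm with positive expected reward under every causal ordering is guaranteed to exist up to the threshold
$$\log\kappa=\frac{\pi^2}{\log K+0.8187\ldots+o(1)}.$$
Just beyond it, two DAGs can share their observational distribution while every intervention has exactly opposite effects in the two. Deterministic choices fail much earlier, at $\log\kappa=(4+o(1))/\sqrt K$. Between these thresholds, we determine the order of the fraction of the optimal reward that can be guaranteed. A rule based on two observations reaches the larger threshold to first order, wherever the reward lies in the graph. We also determine the order of this rule's threshold on sparse graphs and its sharp tolerance to latent confounding.

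## 1 Introduction

### 1.1 Causal bandit

In a causal bandit, the arms are interventions on a system of variables, one of which is the reward [8]. Methods for unknown graphs learn the parents of the reward [10], exploit separating sets [2], estimate a linear model [17], or bypass structure learning [15]. All of them learn from the outcomes of their own interventions.

Zhao and Zhou [18] study Gaussian DAGs with arms $do(X_i=\pm1)$, where each round yields $m$ experimental and $n$ observational samples. Their BA-UCB algorithm uses experiments to select among backdoor-adjusted regression estimates. With enough prior observational data, the leading term of its regret bound is $O(\sqrt{T\log T/(m+n)})$, in which the two kinds of samples are interchangeable. The bound also contains a term proportional to $1/m$, so it says nothing about $m=0$.

### 1.2 Decisions from observational data

Without experiments, the effect of each variable is known only up to a set of possible values. Extreme bounds analysis [9] and the IDA method [11] compute such sets, and they certify an arm when all its possible effects have the same sign. Miller, Milli and Hardt [13] show that a general procedure for designing incentives that improve an outcome can be used to orient causal edges. Eliaz, Spiegler and Weiss [4] find the largest false correlation that a misspecified recursive model can predict. To our knowledge, it has not been asked when *randomizing* over arms gives a guarantee that no single arm can give.

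The closest mathematical results concern the Cholesky factorization. Triangular truncation of $K\times K$ matrices has norm of order $\log K$ [1, 6], and Mathias [12] computed the exact norm of the related sign multiplier. Edelman and Mascarenhas [3] proved a corresponding $O(\log K)$ perturbation bound for Cholesky factors. Their bound would give a positive result here when $\log\kappa\cdot\log K$ is sufficiently small. It does not locate the threshold or give an impossibility result for decisions. We also use the connection between matrix factorizations and the Toda flow, due to Symes [16].

### 1.3 Contributions of this work

Suppose a forester must treat many stands of trees, changing one growing condition in each, decades before any harvest. Records of untreated stands are available, but the causal relations among the conditions are unknown. Each treatment may look helpful under one adjustment set and harmful under another. Can the forester still be sure of doing good on average?

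We answer this question as follows.

1. **The threshold.** Such a guarantee is available up to $\log\kappa\approx\pi^2/\log K$. We find the second-order constant and show that the obstruction is an exact reversal of all effects (Theorem 2).
2. **The role of randomization.** For single arms, the threshold is $(4+o(1))/\sqrt K$. Between the two thresholds, the guaranteed fraction of the optimal reward has order $1/(\sqrt K\log\kappa)$ (Theorem 3).
3. **A simple rule.** Pushing a random variable in the direction of its sample covariance with the reward reaches the threshold to first order, using only two observations. On graphs of depth $\ell$ and in-degree $d$, its threshold has order $1/\min\{\log\ell,\sqrt d\}$ (Theorems 1 and 4).
4. **Latent confounders.** Collinearity and confounding obey an additive trade-off, which is sharp to first order (Theorem 5).

Section 2 formulates the problem and Section 3 presents the rule. Section 4 states the main results, which Section 5 illustrates. Section 6 treats latent confounders and Section 7 concludes. All proofs are in the supplementary material.

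## 2 Problem formulation

**Assumption 1.** The variables $X=(X_1,\dots,X_K)$ and $Y=X_{K+1}$ satisfy
$$X_j=\sum_{i\in\mathrm{pa}(j)}\beta_{ij}X_i+\varepsilon_j,\qquad j=1,\dots,K+1,$$
over an unknown DAG. The errors $\varepsilon_j\sim\mathcal N(0,\omega_j^2)$ are independent, $\omega_j>0$, and $\operatorname{Var}(X_i)=1$ for $i\le K$.

Write $R=\operatorname{Cov}(X)$, $c=\operatorname{Cov}(X,Y)$ and $\sigma_Y^2=\operatorname{Var}(Y)$. Let $\kappa(\cdot)$ be the ratio of the largest to the smallest eigenvalue, and put $\kappa=\kappa(R)$ and $h=\log\kappa$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\angle(x,y)\in[0,\pi]$ for the angle between nonzero vectors.

Let $\gamma_i$ be the total effect of $X_i$ on $Y$. The arm $do(X_i=\pm1)$ has expected reward $\pm\gamma_i$, so the optimal reward is $\mu^*=\|\gamma\|_\infty$. The player pulls $T$ arms but sees only observational data. Let $w_i$ be the expected fraction of rounds spent on $do(X_i=1)$ minus that spent on $do(X_i=-1)$. The cumulative regret is
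$$\mathcal R_T=T(\mu^*-w^\top\gamma).\tag{1}$$
We call $w$ a *lottery*. Lotteries are exactly the vectors with $\|w\|_1\le1$. A policy produces the same lottery in any two models with the same observational distribution. Choosing signs by a fair coin gives $w=0$ and regret $T\mu^*$, and the question is whether this can be beaten with certainty.

To compare with the best possible policy, we give the player the exact observational distribution and the following knowledge.

**Assumption 2.** The reward $Y$ has no children.

Then $Y=b^\top X+\varepsilon_{K+1}$ with $b=R^{-1}c$. Every ordering $\pi$ of $X_1,\dots,X_K$ yields, by successive regressions, a DAG model with the given observational distribution. Every such model arises in this way. If $S$ is the set of predecessors of $i$, the effect of $X_i$ is the backdoor-adjusted coefficient
$$\gamma_i^\pi=\frac{\operatorname{Cov}(X_i,Y\mid X_S)}{\operatorname{Var}(X_i\mid X_S)}.\tag{2}$$
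For $c\ne0$, define
$$v(R,c)=\max_{\|w\|_1\le1}\min_\pi\frac{w^\top\gamma^\pi}{\|\gamma^\pi\|_\infty},\qquad v_K(h)=\inf\{v(R,c):\log\kappa(R)\le h,\ c\ne0\}.$$
By (1), the minimax value of $\mathcal R_T/(T\mu^*)$ is $1-v(R,c)$. We study two thresholds:

- $h_K^*=\sup\{h:v_K(h)>0\}$ is the threshold for lotteries.
- $h_K^\circ$ is the threshold for single arms. It is the supremum of the $h$ such that, whenever $\log\kappa(R)\le h$ and $c\neq0$, some arm has positive expected reward under every ordering.

## 3 The correlation lottery

### 3.1 The main idea

Let $R=LL^\top$ be the Cholesky factorization in the order $\pi$. Put $D=\operatorname{diag}(L)=\operatorname{diag}(\omega_i)$ and $\Gamma=LD^{-1}$, so that $X=\Gamma\varepsilon$. We can write $L=R^{1/2}Q$ with $Q$ orthogonal. Under Assumption 2,
$$\gamma^\pi=\Gamma^\top b=D^{-1}Q^\top R^{-1/2}c.\tag{3}$$

The vector $R^{-1/2}c$ does not depend on $\pi$. Up to scale, it is the vector of CAR scores, introduced by Zuber and Strimmer [19] for ranking predictors. Equation (3) shows that the unknown ordering rotates this vector and rescales its coordinates. A small rotation can change the sign of any given coordinate. The inner product with the original vector, however, stays positive until the angle reaches $\pi/2$.

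### 3.2 Algorithm description

When $h$ is small, $c$ and $R^{-1/2}c$ point in nearly the same direction. A lottery exactly proportional to $c$ can be drawn from two observations.

**Algorithm 1 (correlation lottery).** The input is two independent observational samples $(X^{(1)},Y^{(1)})$ and $(X^{(2)},Y^{(2)})$. At each round:

1. Draw $i$ uniformly from $\{1,\dots,K\}$.
2. Play $do\big(X_i=\operatorname{sgn}(X_i^{(1)}Y^{(1)}+X_i^{(2)}Y^{(2)})\big)$.

The sign in Step 2 is an unbiased estimator of the correlation of $X_i$ and $Y$. It is the smallest-sample case of the estimator of Olkin and Pratt [14].

## 4 Regret analysis

### 4.1 Main results

Define
$$\lambda_\ell=\frac1\ell\sum_{j=1}^{\ell}\left|\cot\frac{(2j-1)\pi}{2\ell}\right|=\frac2\pi(\log\ell+a_0)+O(1/\ell),\tag{4}$$
where $a_0=0.8187\ldots$ is the sum of $\log(4/\pi)$ and Euler's constant.

A model has *depth at most $\ell$* if every directed path among $X_1,\dots,X_K$ has at most $\ell$ nodes. It has *in-degree at most $d$* if each of these variables has at most $d$ parents. The parents of $Y$ are unrestricted. Our first result allows $Y$ to lie anywhere in the graph.

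**Theorem 1.** *Suppose Assumption 1 holds, with depth at most $\ell$ and in-degree at most $d$. The regret of Algorithm 1 is*
$$\mathcal R_T=T\mu^*-\frac{T\,c^\top\gamma}{K\sigma_Y}.$$

*(a) If $(\lambda_\ell+2)h<2\pi$, then $c^\top\gamma\ge\kappa^{-1}\cos\big((\lambda_\ell+2)h/4\big)\|\gamma\|^2$.*

*(b) If $\sqrt d\,\sinh(h/2)<1$, then $c^\top\gamma\ge(4\kappa)^{-1}\big(1-\sqrt d\,\sinh(h/2)\big)\|\gamma\|^2$.*

Under either condition, Algorithm 1 has positive expected reward whenever some arm does. The next result identifies the limit for all policies.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\vartheta_K(h)=\lambda_Kh/4+h^2/16$.*

*(a) For every $c\ne0$ and every ordering $\pi$, we have $\angle(R^{-1/2}c,\gamma^\pi)\le\vartheta_K(h)$.*

*(b) There is an absolute constant $C$ with the following property. For all large $K$, there are $R$ and $c\ne0$ with*
$$\log\kappa(R)\le\frac{2\pi}{\lambda_K-C/\sqrt{\log K}}$$
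*such that an ordering $\pi$ and its reverse $\pi'$ satisfy $\gamma^{\pi'}=-\gamma^\pi\ne0$.*

*(c) Consequently,*
$$h_K^*=\frac{\pi^2}{\log K+a_0+O\big((\log K)^{-1/2}\big)}.$$

We next quantify the need for randomization and the size of the guarantee.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold.*

*(a) The threshold for single arms is $h_K^\circ=(4+o(1))/\sqrt K$.*

*(b) For each $\eta>0$ there is $C_\eta$ such that, whenever $K\ge2$ and $\vartheta_K(h)\le\pi/2-\eta$,*
$$\frac{C_\eta^{-1}}{1+h\sqrt K}\le v_K(h)\le\frac{C_\eta}{1+h\sqrt K}.$$

Finally, the two conditions of Theorem 1 together give the correct order for Algorithm 1.

**Theorem 4.** *There are absolute constants $C,\delta_0>0$ such that the following holds whenever $\delta=1/\min\{\log\ell,\sqrt d\}\le\delta_0$. Some model satisfying Assumptions 1 and 2, with depth at most $\ell$ and in-degree at most $d$, has*
$$h\le C\delta\qquad\text{and}\qquad\angle(c,\gamma)\ge\pi-C\delta>\pi/2.$$
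*In this model, Algorithm 1 has negative expected reward.*

**Remark 1.** Faithfulness does not move $h_K^*$. A distribution with no conditional independences is faithful to every complete DAG. Such distributions are dense and $v(R,c)$ is continuous, so restricting the infimum in $v_K$ to them leaves the threshold unchanged.

### 4.2 Implications

In the two models of Theorem 2(b), the expected rewards of any observational policy sum to zero. This holds for every sample size, even though $\|R-I\|\to0$. With $\ell=K$, Theorem 1(a) covers all $h<\pi^2/(\log K+a_0+\pi+o(1))$. To first order, two observations therefore tolerate as much collinearity as infinitely many. More data serve mainly to increase the size of the gain.

By Theorem 3(a), methods that bound one effect at a time can become uninformative at $h\approx4/\sqrt K$. From there up to $h\approx\pi^2/\log K$, it can happen that no arm is certified, while a known mixture of arms has positive expected reward under every ordering.

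The rule can also be used inside BA-UCB. Under $do(X_i=x)$, the distribution of $xY$ is the same for $x=1$ and $x=-1$. The signs in forced exploration can thus be chosen by Algorithm 1 with no loss of information about $\gamma$. Each sweep through the $K$ variables then has total expected reward $c^\top\gamma/\sigma_Y$.

### 4.3 Proof outline

We follow the Cholesky factor along the path $R^s$, $0\le s\le1$. Its orthogonal part evolves by a Toda flow. The angular velocity is a sign multiplier applied to a matrix with the same spectrum as $\log R$. The total angle is therefore at most $\lambda_Kh/4$, with no higher-order remainder.

For the converse, we construct a circulant matrix that attains the norm of the multiplier and is almost stationary under the flow. The forward and backward orderings then turn one plane in opposite directions, at nearly maximal speed. A spectral gap isolates this plane, so a determinant changes sign as the two rotations pass a right angle. A zero of that determinant gives exact reversal. The same matrix yields the sparse and confounded examples.

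## 5 Numerical illustrations

The following values come from the explicit bounds, not from simulation. The last column uses the construction in the proof of Theorem 3(a).

| $K$ | Algorithm 1 is guaranteed for | The lottery $\propto R^{-1/2}c$ is guaranteed for | Every single arm can fail at |
|---|---|---|---|
| 50 | $\kappa\le3.5$ | $\kappa\le6.1$ | $\kappa=2.8$ |
| 200 | $\kappa\le2.9$ | $\kappa\le4.3$ | $\kappa=1.41$ |
| 1000 | $\kappa\le2.4$ | $\kappa\le3.3$ | $\kappa=1.15$ |

Under strong collinearity, exact reversal already occurs with three variables. Write $r=R_{12}$, $s=R_{23}$ and $u=R_{13}$. For the orderings $(1,2,3)$ and $(3,2,1)$,
$$\det(\Gamma+\Gamma')=8-2u^2-\frac{(s-ru)(2s-ru)}{1-r^2}-\frac{(r-su)(2r-su)}{1-s^2}.$$
This equals $8$ at $R=I$ and about $-5.8$ at the positive definite point $(r,s,u)=(0.999,0.729,0.7)$. It vanishes somewhere on the segment between them. There, any nonzero $b$ with $(\Gamma+\Gamma')^\top b=0$ gives opposite effect vectors. Theorem 2(b) shows that the collinearity needed for this phenomenon vanishes as $K$ grows.

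## 6 Latent confounders

### 6.1 Gaussian DAGs with latent confounders

We retain Assumptions 1 and 2, except that the errors may now have any positive definite covariance matrix. Write $Y=b^\top X+\varepsilon_Y$, where $b\ne0$ is the vector of structural coefficients. Let $\Omega=\operatorname{Cov}(\varepsilon_1,\dots,\varepsilon_K)$. We measure confounding among the variables and confounding with the reward by
$$h_\Omega=\log\kappa(\Omega),\qquad \tau^2=\frac{\operatorname{Var}(\mathbb E[\varepsilon_Y\mid X])}{\operatorname{Var}(b^\top X)}.$$
Both are sensitivity parameters, which cannot be estimated from observational data.

### 6.2 Regret analysis

**Theorem 5.** *(a) Algorithm 1 has positive expected reward if $\tau<1$ and*
$$\frac{\lambda_K+1}{4}(h+h_\Omega)+\arcsin\tau<\frac\pi2.$$

*(b) Fix $x\ge0$, $y>0$ and $\tau_0\in[0,1)$ with*
$$\frac{x+y}{2\pi}+\arcsin\tau_0>\frac\pi2.$$
*For all large $K$, there are two models with the same observational distribution and opposite nonzero effect vectors. Each has $h\le x/\log K$, $h_\Omega\le y/\log K$ and $\tau\le\tau_0$.*

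Since $(\lambda_K+1)/4\sim\log K/(2\pi)$, the two parts describe the same boundary. Thus, to first order, no observational policy tolerates more than Algorithm 1, however the total is divided among the three sources.

## 7 Discussion

We have determined how much collinearity and confounding a causal bandit can tolerate before experiments become necessary for any guaranteed gain. The guarantees concern expected reward, and an individual draw from a lottery may be harmful. The thresholds are worst-case statements, so a particular ill-conditioned distribution may still have $v(R,c)>0$.

Two questions remain open. Theorem 4 concerns Algorithm 1 only, and a policy that learns the equivalence class of a sparse faithful DAG may tolerate much more than $h\asymp1/\sqrt d$. It would also be useful to approximate $v(R,c)$ efficiently, since its definition is a linear program with $K!$ constraints.

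---

# Supplementary Material: Proofs and Technical Details

## S1 Constants in the main theorems

By symmetry,
$$\lambda_\ell=\frac2\ell\sum_{k<\ell,\ k\text{ odd}}\cot\frac{\pi k}{2\ell}.\tag{S1.1}$$
Split $\cot x$ into $1/x$ and the smooth function $\cot x-1/x$. The first part contributes $\frac2\pi(\log2\ell+C_{\mathrm E})+O(1/\ell)$, where $C_{\mathrm E}$ is Euler's constant. The second is a Riemann sum and contributes
$$\frac2\pi\int_0^{\pi/2}(\cot x-1/x)\,dx+O(1/\ell)=\frac2\pi\log\frac2\pi+O(1/\ell).$$
This proves (4).

## S2 Some general bounds

The eigenvalues of $R$ average to one, so they lie in $[1/\kappa,\kappa]$. Every marginal or conditional covariance matrix of $X$ has its spectrum between the extreme eigenvalues of $R$. Kantorovich's inequality [5] states that $(x^\top Rx)(x^\top R^{-1}x)\le(\kappa+1)^2/(4\kappa)$ for unit $x$. Hence, for $i\notin S$,
$$1\le\operatorname{Var}(X_i\mid X_S)^{-1}\le(R^{-1})_{ii}\le\cosh^2(h/2)\le\kappa.\tag{S2.1}$$

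Appending isolated standard normal variables changes neither $\kappa$ nor the existing effects, and the new effects are zero. We call this *padding*.

**Lemma S2.1.** *If $x_s\ne0$ solves $\dot x_s=(a_sI+N_s)x_s$ with $a_s$ scalar, then $\angle(x_0,x_1)\le\int_0^1\|N_s\|\,ds$. In particular, $\angle(x,Mx)\le\frac12\log\kappa(M)$ for $M\succ0$.*

*Proof.* The unit vector $u=x_s/\|x_s\|$ has velocity $(I-uu^\top)N_su$, and the angle is the geodesic distance on the sphere. For the second claim, take $x_s=M^sx$ and write $\log M=aI+N$ with $\|N\|=\frac12\log\kappa(M)$. ∎

Given levels $r_i\in\{1,\dots,\ell\}$, define $\mathcal S(H)_{ij}=\operatorname{sgn}(r_i-r_j)H_{ij}$. Blocks of a matrix refer to these levels. The following bound is due to Mathias [12], and we include the short proof.

**Lemma S2.2.** *For every $H$, we have $\|\mathcal S(H)\|\le\lambda_\ell\|H\|$.*

*Proof.* Let $\theta_j=(2j-1)\pi/\ell$ for $j\le\ell$. The functions $k\mapsto e^{\mathrm ik\theta_j}$ are an orthogonal basis for the functions on $\mathbb Z$ with $f(k+\ell)=-f(k)$. One such $f$ equals $\operatorname{sgn}(k)$ for $|k|<\ell$. Its coefficients are
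$$f_j=\frac1\ell\sum_{k=1}^{\ell-1}e^{-\mathrm ik\theta_j}=-\frac{\mathrm i}{\ell}\cot\frac{\theta_j}2.$$
Hence $\mathcal S(H)=\sum_jf_jU_jHU_j^*$, where $U_j=\operatorname{diag}(e^{\mathrm ir_i\theta_j})$ is unitary. Finally, $\sum_j|f_j|=\lambda_\ell$. ∎

**Lemma S2.3.** *Let $\Sigma\succ0$, $A=\log\Sigma$ and $\log\kappa(\Sigma)\le h$. Define*
$$\dot Q_s=\tfrac12Q_s\,\mathcal S(H_s),\qquad H_s=Q_s^\top AQ_s,\qquad Q_0=I.$$
*Then $Q_s$ is orthogonal and $L_s=\Sigma^{s/2}Q_s$ is block lower triangular. If the levels are distinct, $L_s$ is the Cholesky factor of $\Sigma^s$. Let $\Lambda_s$ be the block diagonal part of $L_s$. For all $x\ne0$,*
$$\angle(x,Q_1^\top x)\le\frac{\lambda_\ell h}4,\qquad\angle(x,L_1^\top x)\le\frac{(\lambda_\ell+1)h}4,\qquad\angle(x,\Lambda_1^\top x)\le\frac h4.$$

*Proof.* Since $\mathcal S(H_s)$ is skew-symmetric, the solution stays orthogonal and exists for all $s$. Differentiation gives
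$$\dot L_s=\tfrac12L_s\big(H_s+\mathcal S(H_s)\big).$$
The last factor is block lower triangular, so $L_s$ is too. Moreover, $\dot\Lambda_s=\frac12\Lambda_sH_s^{\mathrm d}$, where $H_s^{\mathrm d}$ is the block diagonal part of $H_s$. For distinct levels, this keeps the diagonal positive. Since $L_sL_s^\top=\Sigma^s$, the matrix $L_s$ is then the Cholesky factor.

Choose $a$ with $\|A-aI\|\le h/2$. Then $\|H_s^{\mathrm d}-aI\|\le\|H_s-aI\|\le h/2$. Since $\mathcal S(I)=0$, Lemma S2.2 gives $\|\mathcal S(H_s)\|\le\lambda_\ell h/2$. Applying Lemma S2.1 to $Q_s^\top x$ and $\Lambda_s^\top x$ proves the first and third bounds. The second follows from $L_1^\top=Q_1^\top\Sigma^{1/2}$ and the triangle inequality for angles. ∎

## S3 An extremal correlation matrix

In this section, $K=2n$ with $n\ge3$ odd, and $r_i=i$. Let $J$ be the permutation matrix that reverses the coordinates. Call $x$ *even* if $Jx=x$ and *odd* if $Jx=-x$. Define $Z=(z_{i-j})$ by
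$$z_0=0,\qquad z_k=\frac{2\sin(\pi k/2)}{K\sin(\pi k/K)}\quad(0<|k|<K),$$
and let $W=\frac12\mathcal S(Z)$. Then $W$ is skew-symmetric, $JZJ=Z$ and $JWJ=-W$.

**Lemma S3.1.**

*(a) $Z$ is a symmetric circulant, $Z^2=I$, and $\sum_{k=1}^{K-1}|z_k|=\lambda_K$.*

*(b) There is a plane $E$, invariant under $W$ and $J$, on which $W$ has eigenvalues $\pm\mathrm i\lambda_K/2$. On $E^\perp$, the norm of $W$ is at most $(\lambda_K-1)/2$. The even vectors of $E$ form a line.*

*(c) $\|ZW-WZ\|_F^2\le8(1+\log n)$.*

*Proof.* (a) By the formula for the Dirichlet kernel, $(I+Z)/2$ is the orthogonal projection onto the Fourier frequencies $2\pi m/K$ with $|m|\le(n-1)/2$. This gives the first two claims. The third follows from (S1.1), the identity $2/\sin x=\cot(x/2)+\tan(x/2)$, and the symmetry $k\mapsto K-k$.

(b) We have $W=(w_{i-j})$, with $w_k=z_k/2$ and $w_{k-K}=-w_k$ for $0<k<K$. Whenever $e^{\mathrm iK\theta}=-1$, the vector $(e^{\mathrm ij\theta})_j$ is therefore an eigenvector, with eigenvalue $\sum_{k=1}^{K-1}w_ke^{-\mathrm ik\theta}$. Since $n$ is odd, we may take $\theta=\pi/2+2\pi m/K$ for $m=0,\dots,K-1$. The eigenvalues are $-\mathrm i\varphi_m$, where
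$$\varphi_m=\frac1K\sum_{k<K,\ k\text{ odd}}\frac{\cos(2\pi mk/K)}{\sin(\pi k/K)}.$$
By (a), $\varphi_0=-\varphi_n=\lambda_K/2$. For every other $m$, the numerators sum to zero, so
$$\varphi_0\pm\varphi_m\ge\frac1K\sum_{k<K,\ k\text{ odd}}\big(1\pm\cos(2\pi mk/K)\big)=\frac12.$$
Let $E$ be the eigenspace of $W^2$ for $-\lambda_K^2/4$. It is a plane, and it is $J$-invariant because $J$ commutes with $W^2$. On $E$, the invertible map $W$ exchanges even and odd vectors, so each kind forms a line.

(c) Let $W^\circ$ be the circulant that agrees with $W$ where $|i-j|<n$ and vanishes where $|i-j|=n$. For $1\le k\le n$, there are $2k$ positions with $|i-j|=K-k$. At each of them, $|W_{ij}-W^\circ_{ij}|\le|z_k|\le1/k$. Thus $\|W-W^\circ\|_F^2\le2(1+\log n)$. The claim follows because $Z$ commutes with $W^\circ$ and $\|Z\|=1$. ∎

For $t\ge0$, define the correlation matrix
$$R_t=\frac{e^{tZ}}{\cosh t}=I+(\tanh t)Z,\qquad\log\kappa(R_t)=2t.$$
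Let $\Gamma_t$ be its unit lower triangular Cholesky factor. Since $JR_tJ=R_t$, the corresponding factor for the reverse ordering is $J\Gamma_tJ$.

**Lemma S3.2.** *For $0\le t\le1$, we have $\Gamma_t=e^{tZ/2}Q_tD_t^{-1}$. Here $Q_t$ is orthogonal, and $D_t$ is positive diagonal with the entries of $D_t^2$ in $[1/\cosh t,\cosh t]$. For an absolute constant $C_1$,*
$$\|Q_tD_t^{-1}-e^{tW}\|\le C_1t^2\sqrt{\log K}.$$

*Proof.* Apply Lemma S2.3 with $A=Z$, and put $D_t=\Lambda_t$. Both $e^{tZ}$ and its inverse have constant diagonal $\cosh t$. The entries of $D_t^2$ are conditional variances under $e^{tZ}$, so they lie in the stated interval. In particular, $\|D_t^{-1}-I\|\le t^2$.

Put $\Delta_t=H_t-Z$ and write $[A,B]=AB-BA$. From $\dot H_t=\frac12[H_t,\mathcal S(H_t)]$ we obtain
$$\dot\Delta_t=[Z,W]+[\Delta_t,W]+\tfrac12[H_t,\mathcal S(\Delta_t)].$$
The second term is orthogonal to $\Delta_t$ in the Frobenius inner product. The third has Frobenius norm at most $\|\Delta_t\|_F$, because $\|H_t\|=1$. With $g=\|[Z,W]\|_F$, Grönwall's inequality gives $\|\Delta_t\|_F\le g(e^t-1)$.

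The derivative of $Q_te^{-tW}$ is $\frac12Q_t\mathcal S(\Delta_t)e^{-tW}$. Therefore
$$\|Q_t-e^{tW}\|\le\tfrac12g(e^t-1-t)\le\tfrac12gt^2.$$
Lemma S3.1(c) completes the proof. ∎

## S4 Proofs of the results in Section 4

### S4.1 Proof of Theorem 1

Let $\rho=c_i/\sigma_Y$. The variables $X_i\pm Y/\sigma_Y$ are independent, with variances $2(1\pm\rho)$. The sum in Step 2, divided by $\sigma_Y$, therefore has the distribution of $(1+\rho)E_1-(1-\rho)E_2$, where $E_1,E_2$ are independent standard exponentials. It is positive with probability $(1+\rho)/2$. Hence $w=c/(K\sigma_Y)$, and (1) gives the regret formula.

Only ancestors of $Y$ contribute to $c^\top\gamma$. We restrict all vectors and matrices to these variables, which does not increase $\kappa$, and assume $\gamma\ne0$. The ancestors satisfy a closed system $X=MX+\varepsilon$, and $Y=\gamma^\top\varepsilon+\varepsilon_{K+1}$. With $\Gamma=(I-M)^{-1}$ and $D=\operatorname{diag}(\omega_i)$,
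$$R=\Gamma D^2\Gamma^\top,\qquad c=\Gamma D^2\gamma.\tag{S4.1}$$

(a) Let $r_i\le\ell$ be the number of nodes on a longest directed path ending at $i$. Then $\Gamma$ is block lower triangular with identity diagonal blocks. Apply Lemma S2.3 to $R$. Uniqueness of the block $LDL^\top$ factorization gives $\Gamma=L_1\Lambda_1^{-1}$ and $D^2=\Lambda_1\Lambda_1^\top$. Thus
$$c^\top\gamma=\langle L_1^\top\gamma,\Lambda_1^\top\gamma\rangle.$$
The angle between these two vectors is at most $(\lambda_\ell+2)h/4$. Their squared norms are $\gamma^\top R\gamma$ and $\gamma^\top D^2\gamma$, and both are at least $\|\gamma\|^2/\kappa$. This proves (a).

(b) Since $R^{-1}=(I-M)^\top D^{-2}(I-M)$, the bound (S2.1) gives
$$\sum_j\frac{M_{jk}^2}{\omega_j^2}=(R^{-1})_{kk}-\omega_k^{-2}\le\sinh^2(h/2).$$
Put $\alpha=\sqrt d\,\sinh(h/2)<1$. Each row of $M$ has at most $d$ nonzero entries. By Cauchy–Schwarz,
$$\|D^{-1}Mc\|^2\le d\sum_kc_k^2\sum_j\frac{M_{jk}^2}{\omega_j^2}\le\alpha^2\|D^{-1}c\|^2.$$
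By (S4.1), $D\gamma=D^{-1}c-D^{-1}Mc$. It follows that $c^\top\gamma\ge(1-\alpha)\|D^{-1}c\|^2$ and $\|D\gamma\|\le2\|D^{-1}c\|$. Since $\|D\gamma\|^2\ge\|\gamma\|^2/\kappa$, this proves (b). ∎

### S4.2 Proof of Theorem 2

(a) Apply Lemma S2.3 with the positions in $\pi$ as levels. In (3), the matrix $Q^\top$ turns any vector by at most $\lambda_Kh/4$. By (S2.1) and Lemma S2.1, $D^{-1}$ turns any vector by at most $\frac12\log\cosh(h/2)\le h^2/16$.

(b) By (4) and padding with at most three variables, we may assume $K\equiv2\pmod4$. Write $\lambda=\lambda_K$ and $F_t=Q_tD_t^{-1}$. Then
$$\Gamma_t+J\Gamma_tJ=e^{tZ/2}\Phi_t,\qquad\Phi_t=F_t+JF_tJ.$$
Let $\Psi_t=e^{tW}+e^{-tW}$, which is symmetric. Both $\Phi_t$ and $\Psi_t$ commute with $J$, and we restrict them to the even subspace. By Lemma S3.2,
$$\|\Phi_t-\Psi_t\|\le2C_1t^2\sqrt{\log K}.\tag{S4.2}$$

Put $\eta=21C_1/\sqrt{\log K}$ and $t_1=\pi/(\lambda-\eta)$. For large $K$, we have $\eta\le1/2$ and $t_1\le5/\log K\le1$. Moreover,
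$$\frac{t_1\lambda}2=\frac\pi2+\frac{t_1\eta}2,\qquad\frac{t_1(\lambda-1)}2\le\frac\pi2-\frac{t_1\eta}2.$$
By Lemma S3.1(b), the restriction of $\Psi_{t_1}$ has exactly one eigenvalue equal to $-2\sin(t_1\eta/2)$. All its other eigenvalues are at least $2\sin(t_1\eta/2)$. Its determinant is therefore negative, and its smallest singular value is at least $t_1\eta/2$.

At $t_1$, the right side of (S4.2) is at most $10C_1t_1/\sqrt{\log K}<t_1\eta/2$. The segment from $\Psi_{t_1}$ to $\Phi_{t_1}$ thus contains no singular matrix, and $\det\Phi_{t_1}<0$ on the even subspace. Since $\Phi_0=2I$, the matrix $\Phi_{t_0}$ is singular for some $t_0\in(0,t_1)$.

Choose $b\ne0$ with $(\Gamma_{t_0}+J\Gamma_{t_0}J)^\top b=0$, and put $R=R_{t_0}$ and $c=Rb$. By (3), the forward and reverse orderings have opposite effect vectors. These are nonzero because $\Gamma_{t_0}$ is invertible. Finally, $\log\kappa(R)=2t_0<2\pi/(\lambda-\eta)$.

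(c) Suppose $\vartheta_K(h)<\pi/2$, and let $w\propto R^{-1/2}c$ with $\|w\|_1=1$. By (a),
$$w^\top\gamma^\pi\ge\frac{\cos\vartheta_K(h)}{\sqrt K}\|\gamma^\pi\|\quad\text{for every }\pi.\tag{S4.3}$$
Hence $v_K(h)>0$. It follows that $h_K^*$ is at least the positive root of $h(\lambda+h/4)=2\pi$, which equals $2\pi/(\lambda+O(1/\lambda))$. The example in (b) has $v(R,c)=0$, so $h_K^*\le2\pi/(\lambda-\eta)$. Now apply (4). ∎

### S4.3 Proof of Theorem 3

Put $\delta=\kappa-1$. The spectrum of $R$ lies in an interval of length at most $\delta$ that contains $1$.

**(a) Lower bound.** The eigenvalues of $A=R-I$ have mean zero and range at most $\delta$. Hence $\|A\|\le\delta$ and $\|A\|_F\le\delta\sqrt K/2$. Also, $\|R_{SS}^{-1}-I\|\le\delta$ for every $S$.

Change the signs of variables so that $c\ge0$, and suppose that no arm has positive expected reward under all orderings. By (2), each $i$ then has a set $S\not\ni i$ with
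$$c_i\le A_{iS}R_{SS}^{-1}c_S\le\sum_k\max(A_{ik},0)\,c_k+\delta\|A_{i\cdot}\|\,\|c\|.$$
Multiply by $c_i$, sum over $i$, and use $\max(a,0)=(|a|+a)/2$. After division by $\|c\|^2$, this gives
$$1\le\tfrac12\|A\|_F+\tfrac12\|A\|+\delta\|A\|_F\le\frac{\delta\sqrt K}4+\frac\delta2+\frac{\delta^2\sqrt K}2.$$
Therefore $\delta\ge(4-o(1))/\sqrt K$, and the same holds for $h=\log(1+\delta)$.

**(a) Upper bound.** Let $q\le K$ be the largest prime congruent to $1$ modulo $4$. By the prime number theorem for progressions, $q/K\to1$. Let $N_{jk}$ be the Legendre symbol of $j-k$ modulo $q$. This Paley matrix is symmetric, has zero diagonal and norm $\sqrt q$, and has $(q-1)/2$ ones in each row.

Take $R=I+\rho N/\sqrt q$ with $0<\rho<1$, and $c=\mathbf1$. If $X_i$ comes first, its effect is $1$. If its predecessors are $S=\{k:N_{ik}=1\}$, the numerator in (2) is
$$1-\frac\rho{\sqrt q}\mathbf1^\top R_{SS}^{-1}\mathbf1\le1-\frac{\rho(q-1)}{2\sqrt q\,(1+\rho)}.$$
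This is negative for a suitable $\rho=(2+o(1))/\sqrt q$. Every effect then takes both signs, while $\log\kappa(R)=(4+o(1))/\sqrt K$. Padding adds only arms with zero expected reward.

**(b) Lower bound.** The hypothesis gives $h\le\sqrt{8\pi}$, so $e^h-1$ and $\tanh(h/2)$ both have order $h$.

Consider the covariance matrix of $X_i$ and its successors, conditional on its predecessors. The off-diagonal part of column $i$ has norm at most half the range of the spectrum of $R$. The diagonal entry is at least the smallest eigenvalue of $R$. By (2),
$$|\gamma_i^\pi-b_i|\le\delta\|b\|/2\quad\text{for all }i\text{ and }\pi.$$

If $\|b\|_\infty\ge\delta\|b\|$, play the variable with the largest $|b_i|$, with the sign of $b_i$. The expected reward is at least $\|b\|_\infty/2$, and $\mu^*\le3\|b\|_\infty/2$. Thus $v(R,c)\ge1/3$.

Otherwise, $\mu^*\le3\delta\|b\|/2$. We also have $\|\gamma^\pi\|\ge\|L^\top b\|\ge\|b\|/\sqrt\kappa$. By (S4.3),
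$$v(R,c)\ge\frac{2\sin\eta}{3\delta\sqrt{\kappa K}}.$$

**(b) Upper bound.** Assume $h>0$, and let $q$ be a power of two with $K/4<q\le K/2$. Let $F$ be the Sylvester–Hadamard matrix of order $q$. Each of its rows has at least $q/2$ entries equal to $1$. With $\rho=\tanh(h/2)$, take
$$R=\begin{pmatrix}I&\rho F^\top/\sqrt q\\ \rho F/\sqrt q&I\end{pmatrix},\qquad b=\begin{pmatrix}\mathbf1\\0\end{pmatrix},$$
and pad to $K$ variables. Then $\log\kappa(R)=h$.

For $i\le q$, let $\pi_i$ start with the first-block variables $X_k$ that have $F_{ik}=-1$. Next comes $X_{q+i}$, then the rest of the first block, and then all other variables. By (2), the effects are as follows.

- The effect of $X_{q+i}$ is at least $\rho\sqrt q/2$. All other second-block effects are zero.
- A first-block variable placed before $X_{q+i}$ has effect $1$.
- Consider a first-block variable placed later, when $r$ variables of that block remain, including itself. Their conditional covariance is $I-a\mathbf1\mathbf1^\top$, with $a=(\rho^2/q)/(1-\rho^2+r\rho^2/q)$. The effect is $(1-ra)/(1-a)\in(0,1]$.

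Any lottery has $|w_{q+i}|\le1/q$ for some $i$. Under $\pi_i$, its fraction of the optimal reward is at most
$$\frac1q+\frac2{\rho\sqrt q}\le\frac6{\rho\sqrt K}.$$
Together with $v_K(h)\le1$, this completes the proof. ∎

### S4.4 Proof of Theorem 4

We use the following theorem of Kyng, Luh and Song [7]. Let $\xi_e$ be finitely many independent, finitely supported real random variables, and let $u_e$ be vectors. Then some outcome satisfies
$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^\top\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\Big\|^{1/2}.\tag{S4.4}$$

Let $K\le\ell$ be the largest integer congruent to $2$ modulo $4$. Put $t=2\pi/\lambda_K$, so that $e^{\pm tW}=-I$ on $E$. The matrix $G=tZ/2+tW$ is the strictly lower triangular part of $tZ$. By Lemma S3.1(a), its absolute row and column sums are at most $2\pi$. Hence $M=I-e^{-G}$ is strictly lower triangular, with absolute row and column sums at most $B=e^{2\pi}-1$. Since $e^{-sW}$ is orthogonal, Duhamel's formula gives
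$$\|I-M-e^{-tW}\|\le e^{t/2}-1=O(\delta).$$

We now sparsify $M$. Put $\eta=2B/d$. For each nonzero entry, let $u_{jk}=(e_j,\operatorname{sgn}(M_{jk})e_k)\in\mathbb R^{2K}$. Let $\xi_{jk}$ be the unbiased random rounding of $|M_{jk}|$ to an adjacent multiple of $\eta$. Then
$$\operatorname{Var}(\xi_{jk})\le\eta|M_{jk}|,\qquad(u_{jk}u_{jk}^\top)^2\preceq4\operatorname{diag}(e_je_j^\top,e_ke_k^\top).$$
The right side of (S4.4) is therefore at most $8\sqrt{\eta B}=8B\sqrt{2/d}$, which is at most $B$ for $d\ge128$.

Fix an outcome satisfying (S4.4), and put $\widetilde M_{jk}=\operatorname{sgn}(M_{jk})\xi_{jk}$. The off-diagonal block in (S4.4) gives $\|\widetilde M-M\|=O(\delta)$. The diagonal entries show that the absolute row sums of $\widetilde M$ are at most $2B$. Each row therefore has at most $2B/\eta=d$ nonzero entries.

Consider $X=\widetilde MX+\varepsilon$ and $Y=b^\top X+\varepsilon_Y$, with independent standard normal errors and a unit vector $b\in E$. For small $\delta$, we have $\Gamma=(I-\widetilde M)^{-1}=e^{tW}+O(\delta)$ in spectral norm. Thus
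$$\operatorname{Cov}(X)=I+O(\delta),\qquad c=b+O(\delta),\qquad\gamma=\Gamma^\top b=-b+O(\delta).$$
Standardizing multiplies each variable by $1+O(\delta)$ and preserves all three relations. ∎

## S5 Proof of Theorem 5

(a) The lottery of Algorithm 1 is still $c/(K\sigma_Y)$, so we must show that $c^\top\gamma>0$. Write $X=\Gamma\varepsilon$, $\gamma=\Gamma^\top b$ and $\xi=\operatorname{Cov}(\varepsilon,\varepsilon_Y)$. Let $L_\Omega$ be the Cholesky factor of $\Omega$ in a topological order. Then $L=\Gamma L_\Omega$ is the Cholesky factor of $R$. Since $c=\Gamma(\Omega\gamma+\xi)$,
$$c^\top\gamma=\langle L^\top\gamma,\ L_\Omega^\top\gamma+L_\Omega^{-1}\xi\rangle.$$
Two applications of Lemma S2.3 give
$$\angle(L^\top\gamma,L_\Omega^\top\gamma)\le(\lambda_K+1)(h+h_\Omega)/4.$$
The definition of $\tau$ says that $\|L_\Omega^{-1}\xi\|=\tau\|L_\Omega^\top\gamma\|$. Adding $L_\Omega^{-1}\xi$ therefore turns $L_\Omega^\top\gamma$ by at most $\arcsin\tau$. The total angle is less than $\pi/2$.

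(b) We may assume $K\equiv2\pmod4$. Padding leaves $\kappa(\Omega)$ unchanged, because the first variable in a topological order has error variance one.

For $t=O(1/\log K)$ and $\gamma\ne0$ to be chosen below, put
$$u=\frac{tx}{x+y},\qquad b_1=\Gamma_t^{-\top}\gamma,\qquad b_2=-(J\Gamma_tJ)^{-\top}\gamma.$$
Fix the observational distribution by taking $X\sim\mathcal N(0,R_u)$ and $Y=\frac12(b_1+b_2)^\top X+\zeta$, with $\zeta$ an independent standard normal.

Model 1 has errors $\varepsilon=\Gamma_t^{-1}X$ and $\varepsilon_Y=Y-b_1^\top X$. Model 2 uses $J\Gamma_tJ$ and $b_2$ instead. Both are acyclic linear models with nondegenerate Gaussian errors, and their effect vectors are $\gamma$ and $-\gamma$.

Both models have $h=2u$. By Lemma S3.2, the error covariance in Model 1 is
$$\Omega=\frac{D_tQ_t^\top e^{(u-t)Z}Q_tD_t}{\cosh u},$$
and that in Model 2 is $J\Omega J$. Thus $h_\Omega\le2(t-u)+t^2$ in both. Since $y>0$, the required bounds on $h$ and $h_\Omega$ hold for large $K$, provided that
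$$\limsup_{K\to\infty}2t\log K<x+y.\tag{S5.1}$$
In Model $j$, the confounding with the reward is
$$\tau=\frac{\|R_u^{1/2}(b_1-b_2)\|}{2\|R_u^{1/2}b_j\|}.$$

If $\tau_0=0$, then $x+y>\pi^2$. Take $t=t_0$ and $\gamma=\Gamma_{t_0}^\top b$ from Section S4.2. Then $b_1=b_2=b$, so $\tau=0$. Condition (S5.1) holds because $2t_0\log K\le\pi^2+o(1)$.

If $\tau_0>0$, choose $\varphi$ with
$$\arccos\tau_0<\varphi<\min\Big\{\frac\pi2,\frac{x+y}{2\pi}\Big\}.$$
Take $t=2\varphi/\lambda_K$, so that $2t\log K\to2\pi\varphi$ and (S5.1) holds. Let $\gamma$ be a unit vector in $E$. We have $R_u=I+o(1)$, and Lemma S3.2 gives $\Gamma_t=e^{tW}+o(1)$. Hence $\|b_j\|\to1$ and
$$\tfrac12(b_1-b_2)=\tfrac12(e^{tW}+e^{-tW})\gamma+o(1)=(\cos\varphi)\gamma+o(1).$$
Therefore $\tau\to\cos\varphi<\tau_0$ in both models. ∎
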